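# ON THE NUMBER OF LINEARIZED PROBLEMS IN GLOBAL SEARCH OVER REACHABLE SETS

Claude

*Autonomous unpublished manuscript*

Let a subset of the unit ball of $R^n$ be a limit of Minkowski sums of convex sets of dimension at most $r$, such as the reachable set of a linear system with $r$ inputs. Suppose it is known only through solutions of linearized problems. For $r\ge3$ and $r/n\le\varepsilon\le1/2$, we prove that $\exp\Theta(\sqrt{rn/\varepsilon})$ exactly solved linearized problems are necessary and sufficient for a randomized method to maximize the Euclidean norm within $\varepsilon$. For every $r$, $\exp O(\sqrt{rn}/\varepsilon)$ of them yield an $\varepsilon$-feasible, $\varepsilon$-optimal point of any feasible reverse convex problem with 1-Lipschitz data over such a set. Other computations are not counted.

## 1. Introduction

In many nonconvex problems a linear function is easy to optimize over the admissible set, although this set has no manageable description. The standard example is the reachable set of a linear control system. The global search strategy of Strekalovsky [14, 15, 16] makes use of such linear subproblems. For the reverse convex problem

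$$f(x)\downarrow\min,\quad x\in S,\ g(x)\ge0, \tag{P}$$

with convex differentiable $g$, it tests a current value $\zeta$ by choosing points $v^1,\dots,v^N$ on the surface $g=0$ and solving the *linearized problems*

$$\langle\nabla g(v^i),x\rangle\uparrow\max,\quad x\in K:=\{x\in S\mid f(x)\le\zeta\}. \tag{1.1}$$

Let $u^i$ be their solutions, and put

$$\eta=\max_i\langle\nabla g(v^i),u^i-v^i\rangle,\qquad \varphi=\sup\{\langle\nabla g(v),x-v\rangle\mid x\in K,\ g(v)=0\}. \tag{1.2}$$

Roughly speaking, the points $v^i$ form a *resolving set* if, whenever $\zeta$ is not nearly optimal, $\eta$ is positive and captures a fixed share of $\varphi$ up to a tolerance. Convergence of the strategy is proved in [15] under the hypothesis that resolving sets can be constructed. The cost of this construction, which governs the cost of the whole method, is not estimated there.

For an arbitrary convex set $K$ this cost is exponential in $n$, because a cap added to a ball is hard to find [3, 5, 11]. We show that reachable sets behave differently, and we determine the order of the exponent.

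Let $K$ lie in the unit ball and be a limit of sums of convex sets of dimension at most $r$. The number of summands is unrestricted, and the method does not see them. We consider randomized methods and count only linearized problems. The results are as follows.

- For every $r$, one round of $\exp O(\sqrt{rn}/\varepsilon)$ random linearizations determines $K$ within Hausdorff distance $\varepsilon$. If $\{g\le0\}$ is compact, $\inf g<0$, and $\|\nabla g\|\le1$ on the level surface, one more gives $\eta\ge\varphi-\varepsilon$.
- For a spherical level surface the test amounts to maximizing $\|x\|$ over $K$. If $r\ge3$ and $r/n\le\varepsilon\le1/2$, doing this within $\varepsilon$ takes $\exp\Theta(\sqrt{rn/\varepsilon})$ linearized problems. The lower bound holds for all adaptive methods, even with exact solutions. We also quantify the effect of inexact solutions.
- There is a threshold at three inputs. For $\varepsilon=3/4$ the number is polynomial in $n$ when $r\le2$, and is $\exp\Theta(\sqrt n)$ when $r=3$.

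The closest earlier work concerns zonoids, which are the case $r=1$. Their approximation by sums of few segments [4] uses the generating measure, which is unavailable here. The rates in [8] for reconstruction from support values are for fixed dimension. Polynomial-time approximation factors for radii and containment are studied in [5, 7, 12]. We know of no earlier bound subexponential in $n$ for arbitrary fixed accuracy in the present model, even for zonoids.

Several ideas are borrowed. Polynomial extrapolation paired with a moment-matching lower bound appears in [10], and hiding a direction in this way appears in [6]. We also use a kernel of Jackson's type, the median of means [11], interpolation of jets in the spirit of [17], and, in Section 6, a form of Nesterov's relaxation [12].

Section 2 states the main theorem and proves the inequality behind the method. Section 3 describes the strategy and proves the upper bounds. Sections 4 and 5 prove the lower bound, and Section 6 treats one and two inputs.

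## 2. Linearized problems and sums of low-dimensional sets

We write $B$ for the Euclidean unit ball, $h_K(y)=\max_{x\in K}\langle y,x\rangle$, and $R(K)=\max_{x\in K}\|x\|$. The letter $\xi$ denotes a standard Gaussian vector. The letters $c,C$ denote positive absolute constants, which may change from line to line.

*Definition 2.1.* For $1\le r\le n$, the class $\mathcal Z(n,r)$ consists of the Hausdorff limits of finite Minkowski sums of compact convex subsets of $R^n$ of dimension at most $r$.

*Example 2.2.* Let $U\subset R^r$ be compact and let $M(t)$ be an integrable $n\times r$ matrix function. The set of integrals $\int_0^1M(t)u(t)\,dt$ with measurable $u(t)\in U$ is compact and convex, with support function $\int_0^1h_U(M(t)^Ty)\,dt$ [1]. Approximating $M$ by simple functions shows that this set belongs to $\mathcal Z(n,r)$. So does, therefore, the set reachable at a given time from a given state by any linear system with $r$ inputs, integrable coefficients and a compact control set. The class $\mathcal Z(n,n)$ contains all compact convex sets.

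Our only access to $K$ is the following, where $0\le\delta\le1$.

(HL) For every $y\ne0$ one can obtain a point $u\in K$ with $\langle y,u\rangle\ge h_K(y)-\delta\|y\|$.

Each use of (HL) counts as one linearized problem. If $\{g\le0\}$ is compact and $\inf g<0$, every $y\neq0$ is a positive multiple of some $\nabla g(v)$ with $g(v)=0$: take $v$ maximizing $\langle y,\cdot\rangle$ over $\{g\le0\}$. So (HL) is precisely (1.1).

For $g(x)=(\|x\|^2-\rho^2)/(2\rho)$ one has $\varphi=R(K)-\rho$. The basic test problem is therefore

$$\|x\|\uparrow\max,\quad x\in K. \tag{Q}$$

*Definition 2.3.* Let $N(n,r,\varepsilon,\delta)$ be the least $N\ge1$ for which some randomized adaptive method uses (HL) at most $N$ times and, with probability at least $2/3$, returns $x\in K$ with $\|x\|\ge R(K)-\varepsilon$. This must hold for every $K\in\mathcal Z(n,r)$ with $K\subset B$, and for every admissible way of answering.

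THEOREM 2.4. *Let $1\le r\le n$, $0<\varepsilon<1$ and $0\le\delta\le1$. Put $N=N(n,r,\varepsilon,\delta)$, $b=\ln(2/\delta)\in(0,\infty]$, and*

$$E=\sqrt{\frac{rn}{\varepsilon}}+\frac{rn}{\varepsilon b}. \tag{2.1}$$

(i) *If $b\ge20(r+\ln(1/\varepsilon))$, then $\ln 2N\le CE$.*

(ii) *If $r\ge3$, then $\ln2N\ge c(1-\varepsilon)^7\min\{n,E\}$.*

*In particular, $cE\le\ln2N\le CE$ whenever $r\ge3$, $r/n\le\varepsilon\le1/2$ and $b\ge40r/\varepsilon$.*

For exact answers and any fixed $\varepsilon\in(0,1)$, this gives $\ln 2N\asymp\sqrt{rn}$ throughout $3\le r\le n$.

The upper bound rests on one observation. Averages of $h_K$ with respect to wide Gaussians can be estimated at all centres from a single sample. A signed combination of wide Gaussians can have *narrow, positive* marginals of dimension $r$, and these marginals are all that a summand of $K$ sees.

LEMMA 2.5. *Let $r,m\ge1$ be integers and $\tau>0$. There are finitely many numbers $c_j$ and $\tau_j\in[\tau,m\tau]$ with $\sum c_j=1$ and $\sum|c_j|\le e^{5rm}$ such that the following holds. The combination, with coefficients $c_j$, of the centred Gaussian laws on $R^r$ with covariances $\tau_jI$ is the law of a random vector $w$, and*

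$$\mathbb E\|w\|^2\le24r\tau/m. \tag{2.2}$$

*Proof.* Let $U_{m-1}(\cos\vartheta)=\sin m\vartheta/\sin\vartheta$ be the Chebyshev polynomial of the second kind. Put $q(z)=zU_{m-1}(\sqrt z)^2/m^2$. This is a polynomial of degree $m$ with $q(0)=0$ and $q(1)=1$.

On $[0,1)$ we have $0\le q\le1$ and $q(z)\le z/(m^2(1-z))$. Markov's inequality for polynomials, applied to $q-1/2$, gives $|q'|\le m^2$ there. Hence

$$1-t^2\le q(e^{-t^2/m^2})\le t^{-2}\quad(t>0). \tag{2.3}$$

Let $X\in R^r$ have density $J^{-1}q(e^{-\|x\|^2/m^2})^{2r}$, where $J$ is the normalizing constant. Let $V_r\ge(\pi/r)^{r/2}$ be the volume of the unit ball of $R^r$. Integration over $\|x\|\le1/2$ gives $J\ge(9/32)^rV_r$. Therefore

$$\mathbb E\|X\|^2\le4+\frac{rV_r}{J}\int_2^\infty t^{1-3r}dt\le4+\frac{4r}{3r-2}\Big(\frac49\Big)^r\le6. \tag{2.4}$$

Write $q(z)^{2r}=\sum_{j=2r}^{2rm}a_jz^j$. By the recurrence $U_{k+1}=2xU_k-U_{k-1}$, the absolute values of the coefficients of $U_k$ sum to at most $3^k$. So $\sum|a_j|\le(9^{m-1}/m^2)^{2r}$.

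The density of $X$ is thus a combination of Gaussian densities with variances $m^2/(2j)\in[m/(4r),m^2/(4r)]$ and coefficients $c_j=a_j(\pi m^2/j)^{r/2}/J$. These sum to 1, and

$$\sum|c_j|\le(9^{m-1}/m^2)^{2r}(32m/9)^r\le81^{rm}\le e^{5rm}.$$

Take $w=\sqrt{4r\tau/m}\,X$. $\square$

THEOREM 2.6. *With $c_j,\tau_j$ as in Lemma 2.5, there is a random variable $\sigma\ge0$, independent of $\xi$, with $\mathbb E\sigma^2\le40\tau/m$, such that for all $K\in\mathcal Z(n,r)$ and $y\in R^n$*

$$h_K(y)\ \le\ \tilde h_K(y):=\sum_jc_j\,\mathbb Eh_K(y+\sqrt{\tau_j}\,\xi)\ \le\ \mathbb Eh_K(y+\sigma\xi). \tag{2.5}$$

*Proof.* Let $\nu\ge\sqrt{2r/\pi}$ be the mean length of a standard Gaussian vector in $R^r$, and let $\sigma$ be distributed as $\|w\|/\nu$. By (2.2), $\mathbb E\sigma^2\le12\pi\tau/m$.

All three expressions in (2.5) are Minkowski additive and continuous in $K$, and they coincide when $K$ is a point. So we may assume that $K$ lies in an $r$-dimensional linear subspace. Then $h_K$ depends only on the projection onto this subspace, and $\tilde h_K(y)=\mathbb Eh_K(y+w)$, with $w$ taking values in it.

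Since $\mathbb Ew=0$, Jensen's inequality gives the left inequality. Let $\xi'$ be the projection of $\xi$. The conditional expectation of $\sigma\xi'$, given $\sigma$ and $\xi'/\|\xi'\|$, is $\sigma\nu\xi'/\|\xi'\|$. This vector has the law of $w$, so Jensen's inequality also gives the right inequality. $\square$

## 3. Global search strategy

Throughout this section $K\in\mathcal Z(n,r)$ and $K\subset B$. Fix $\lambda\in(0,1]$ and an integer $m\ge1$. Apply Theorem 2.6 with $\tau=m\lambda/(40n)$, so that

$$\mathbb E\|\sigma\xi\|^2\le\lambda. \tag{3.1}$$

For $\|y\|=1$ put

$$W(y,\xi)=\sum_jc_j\sqrt{\tau_j}\exp\Big(\frac{\langle y,\xi\rangle}{\sqrt{\tau_j}}-\frac1{2\tau_j}\Big). \tag{3.2}$$

A shift of the Gaussian density and the homogeneity of $h_K$ give $\tilde h_K(y)=\mathbb E[h_K(\xi)W(y,\xi)]$.

Let $\mathcal N$ be a $\lambda$-net of the unit sphere with at most $(3/\lambda)^n$ points. Let $T$ be the least odd integer with $T\ge8\ln(10|\mathcal N|)$, and put

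$$N_0=\lceil288\,m^2\lambda^{-2}e^{10rm+1/\tau}\rceil .$$

*Step 1.* Draw $T$ groups of $N_0$ independent standard Gaussian vectors $\xi^i$. For each, obtain $u^i$ from (HL) with $y=\xi^i$.

*Step 2.* For every $y\in\mathcal N$, average $\langle\xi^i,u^i\rangle W(y,\xi^i)$ within each group. Let $\hat h(y)$ be the median of the $T$ averages.

*Step 3.* Let $\hat y$ maximize $\hat h$ over $\mathcal N$.

*Step 4.* Draw new $\sigma$ and $\xi$, use (HL) with $y=\hat y+\sigma\xi$, and return the answer $u$.

Since $\ln(3n/\lambda)\le2\sqrt{n/\lambda}\le rm+n/(m\lambda)$, the number $N=TN_0+1$ of linearized problems satisfies

$$\ln2N\le C\big(rm+n/(m\lambda)\big). \tag{3.3}$$

*Remark 3.1.* Steps 2 and 3 solve no linearized problem, but they take exponentially many arithmetic operations. We make no claim of subexponential running time.

LEMMA 3.2. *If $\delta\le\lambda e^{-10rm}$, then with probability at least $0.9$*

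$$|\hat h(y)-\tilde h_K(y)|\le\lambda\quad\forall y\in\mathcal N. \tag{3.4}$$

*Proof.* Fix $y$. For $D=\exp(\langle y,\xi\rangle/\sqrt t-1/(2t))$, a shift of the Gaussian density gives

$$\mathbb E\|\xi\|D\le\sqrt{n+1/t},\qquad \mathbb E\|\xi\|^2D^2=e^{1/t}(n+4/t).$$

As $n\tau_j\le m^2$, the triangle inequality yields

$$\mathbb E\|\xi\||W|\le2me^{5rm},\qquad\mathbb E\|\xi\|^2W^2\le9m^2e^{10rm+1/\tau}. \tag{3.5}$$

Call a group *bad* if the average of $h_K(\xi^i)W(y,\xi^i)$ differs from $\tilde h_K(y)$ by more than $\lambda/2$, or if the average of $\delta\|\xi^i\||W(y,\xi^i)|$ exceeds $\lambda/2$. Since $|h_K(\xi)|\le\|\xi\|$, (3.5) and the inequalities of Chebyshev and Markov bound the probability of each event by $1/8$.

A group that is not bad produces an average within $\lambda$ of $\tilde h_K(y)$, whatever admissible answers are given. By Hoeffding's inequality, at least half of the groups are bad with probability at most $e^{-T/8}$. Sum this bound over $y\in\mathcal N$. $\square$

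*Proof of Theorem 2.4(i).* Take $\lambda=\varepsilon/60$ and

$$m=\min\{\lfloor b/(20r)\rfloor,\ \lceil\sqrt{n/(r\varepsilon)}\,\rceil\}.$$

The hypothesis on $b$ gives $m\ge1$ and $\delta\le\lambda e^{-10rm}$. The right side of (3.3) is at most $CE$.

Suppose (3.4) holds, and write $R=R(K)$. Some point of $\mathcal N$ has $h_K\ge R-\lambda$. By (2.5), $\tilde h_K(\hat y)\ge R-3\lambda$, and so the direction $y$ of Step 4 satisfies $\mathbb Eh_K(y)\ge R-3\lambda$. Also $\mathbb E\|y\|\le\sqrt{1+\lambda}$ by (3.1), and $h_K(y)\le(\|u\|+\delta)\|y\|$. Hence

$$\mathbb E\big[(R-\|u\|)\|y\|\big]\le(R+\delta)\sqrt{1+\lambda}-R+3\lambda\le4\lambda. \tag{3.6}$$

The integrand is nonnegative, and $\mathbb P(\|y\|<1/2)\le4\lambda$ by (3.1). Thus $\mathbb P(R-\|u\|>\varepsilon)\le4\lambda+8\lambda/\varepsilon\le0.2$. The total probability of failure is at most $0.3$. $\square$

With a smaller $\lambda$, the first two steps recover the whole set.

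THEOREM 3.3. *Let $K\in\mathcal Z(n,r)$, $K\subset B$, $0<\varepsilon<1$ and $\delta\le\exp(-C\sqrt{rn}/\varepsilon)$. From at most $\exp(C\sqrt{rn}/\varepsilon)$ linearized problems in independent uniformly distributed directions, one obtains a compact convex set $\hat K\subset B$ such that, with probability at least $0.9$,*

$$K\subset\hat K\subset K+\varepsilon B. \tag{3.7}$$

*Proof.* Take $\lambda=\varepsilon^2/25$, $m=\lceil\sqrt{n/(r\lambda)}\,\rceil$, and

$$\hat K=\{x\in B\mid\langle y,x\rangle\le\hat h(y)+\lambda\ \ \forall y\in\mathcal N\}.$$

By (2.5) and (3.1), $h_K\le\tilde h_K\le h_K+\sqrt\lambda$. So (3.4) implies $K\subset\hat K$, and $h_{\hat K}\le h_K+\sqrt\lambda+2\lambda$ on $\mathcal N$. Both support functions are 1-Lipschitz. Hence $h_{\hat K}\le h_K+\sqrt\lambda+4\lambda\le h_K+\varepsilon$ on the unit sphere. $\square$

COROLLARY 3.4. *Under the assumptions of Theorem 3.3, with a larger $C$, each of the following is achieved with probability at least $0.9$ by at most $\exp(C\sqrt{rn}/\varepsilon)$ linearized problems over $K$.*

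(i) *Let $g$ be convex and differentiable, with $\{g\le0\}$ compact, $\inf g<0$, and $\|\nabla g\|\le1$ on $\{g=0\}$. One constructs points $v^i$ on the level surface for which $\eta\ge\varphi-\varepsilon$ in (1.2).*

(ii) *Let $S=K$, let $f$ and $g$ be 1-Lipschitz on $B$, and let (P) be feasible with value $f_*$. One finds $z\in S$ with $g(z)\ge-\varepsilon$ and $f(z)\le f_*+\varepsilon$.*

*Proof.* Apply Theorem 3.3 with $\varepsilon/4$. We may assume $\delta\le\varepsilon/4$.

(i) To the level points corresponding to the random directions, add a maximizer $v$ of $h_{\hat K}(\nabla g(v))-\langle\nabla g(v),v\rangle$ over $\{g=0\}$. This maximum is at least $\varphi$. The answer $u$ for $\nabla g(v)$ therefore satisfies $\langle\nabla g(v),u-v\rangle\ge\varphi-\varepsilon/4-\delta$.

(ii) Let $\hat x$ solve (P) with $\hat K$ in place of $S$. Then $f(\hat x)\le f_*$, $g(\hat x)\ge0$, and $\hat x$ is within $\varepsilon/4$ of $K$.

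We return to $K$ by an iteration of Gilbert's type [9]. Put $s_0=0$ and $s_{t+1}=s_t+\hat x-u_t$, where $u_t$ is the answer for $y=s_t$, or for any $y$ if $s_t=0$. Then $\langle s_t,\hat x-u_t\rangle\le\varepsilon\|s_t\|/2$, so

$$\|s_{t+1}\|^2\le(\|s_t\|+\varepsilon/2)^2+4.$$

By induction, $\|s_t\|\le\varepsilon t/2+2\sqrt t$. For $t=\lceil16/\varepsilon^2\rceil$, the mean $z\in K$ of $u_0,\dots,u_{t-1}$ is within $\varepsilon$ of $\hat x$. $\square$

## 4. Reachable sets that look like a ball

We now construct members of $\mathcal Z(n,r)$ that are long in a direction $\theta$, but almost indistinguishable from $B$ in directions nearly orthogonal to $\theta$.

THEOREM 4.1. *Let $3\le r\le n$ and $\gamma>0$. Put*

$$a_*=\frac1{80(1+\gamma)},\qquad\Lambda=\frac{cr}{\gamma(1+\gamma)^5}. \tag{4.1}$$

*There is an even function $F$ on $[-1,1]$ such that, for every unit vector $\theta$, some $K_\theta\in\mathcal Z(n,r)$ has support function $1+F(\langle\theta,y\rangle)$ on the unit sphere, and*

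(i) *$F(1)\ge\gamma$, and $F(a)\ge-a^2/8$ for all $a$;*

(ii) *$F\in C^3[-a_*,a_*]$, and $|F^{(j)}(a)|\le C\gamma|a|^{1-j}e^{-\Lambda/a^2}$ for $0<|a|\le a_*$ and $0\le j\le3$.*

*Proof.* Put $d=r-1\ge2$ and $k=d+2$. In this proof $\xi\in R^d$ and $\nu=\mathbb E\|\xi\|\le\sqrt k$. We identify a radial function on $R^d$ with its even profile on the first coordinate axis. The function is convex if its profile is.

(1) *A function with spare curvature.* Let $\psi(w)=\mathbb E\|w+\xi\|/\nu$. It is smooth, radial and convex, with $\psi(0)=1$ and $\psi(t)-t/\nu\to0$ as $t\to+\infty$.

Put $X=\xi_2^2+\dots+\xi_d^2$ and $Y=(t+\xi_1)^2+X$. Then $\nu\psi''(t)=\mathbb E[XY^{-3/2}]$, while $\mathbb EX=d-1\ge k/4$ and $\mathbb E[XY]=(d-1)(t^2+k)$. Jensen's inequality with weight $X$ gives

$$\psi''(t)\ge\frac{\sqrt k}{4(t^2+k)^{3/2}},\qquad\text{hence}\qquad\psi(t)-1\ge\tfrac14\big(\sqrt{1+t^2/k}-1\big). \tag{4.2}$$

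(2) *A bump and its low frequencies.* Let $P=\max\{0,\,2\gamma-(\psi-1)/2\}$. Then $0\le P\le P(0)=2\gamma$. By (4.2), $P$ vanishes outside the ball of radius $\ell=23\sqrt{d\gamma(1+\gamma)}$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put

$$\kappa=\kappa_0/(1+\gamma)^2,\qquad\Omega=\kappa d/\ell,$$

where $\kappa_0$ is a small absolute constant. Define the radial Schwartz function $P_0$ by its Fourier transform $\hat P_0(\omega)=\hat P(\omega)\chi(\|\omega\|/\Omega)$, where $\hat P(\omega)=\int P(w)e^{-i\langle\omega,w\rangle}dw$.

The unit ball of $R^d$ has volume at most $(2\pi e/d)^{d/2}$. Therefore

$$(2\pi)^{-d}\,\|P\|_1\operatorname{vol}\{\|\omega\|\le2\Omega\}\le2\gamma(2e\kappa)^d. \tag{4.3}$$

In particular, $|P_0(0)|\le\gamma$ for small $\kappa_0$.

Next, write $P_0''(t)$ as the inverse transform of $-\omega_1^2\hat P_0$. Estimate this integral once directly and once after three integrations by parts in $\omega_1$. The $j$th derivative of $\hat P$ in $\omega_1$ is at most $\ell^j\|P\|_1$ in absolute value. That of $\omega_1^2\chi(\|\omega\|/\Omega)$ is at most $C\Omega^{2-j}$ for $j\le3$. With (4.3) and $\ell+1/\Omega\le2\ell/\kappa$, we obtain

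$$(t^2+k)^{3/2}|P_0''(t)|\le C\gamma(2e\kappa)^d\Omega^2\big[(\ell+1/\Omega)^3+k^{3/2}\big]\le C(1+\gamma)^2d^{5/2}(2e\kappa)^{d-1}.$$

Since $d\ge2$ and $d^2\le4^{d-1}$, the last expression is at most $C\kappa_0\sqrt d$ when $8e\kappa_0\le1$. In view of (4.2), we can fix $\kappa_0$ so that

$$|P_0''(t)|\le\psi''(t)/8\quad\forall t. \tag{4.4}$$

(3) *The set $K_\theta$.* The function

$$\Phi=\psi+P-P_0=\max\{\psi/2,\ 1/2+2\gamma\}+(\psi/2-P_0)$$

is convex by (4.4). On $[0,\infty)$ the function $\Phi_1(t)=\Phi(t)-t/\nu$ is convex and tends to 0, so it is nonnegative and nonincreasing. The same argument applied to $(\psi-t/\nu)/8-P_0$ gives

$$P_0(t)\le(\psi(t)-t/\nu)/8\quad(t\ge0). \tag{4.5}$$

On $R\times R^d$ define

$$H(a,w)=|a|\Phi(w/|a|)=\|w\|/\nu+|a|\Phi_1(\|w\|/|a|),\qquad H(0,w)=\|w\|/\nu.$$

For $a\ge0$ this is the perspective of $\Phi$, hence convex, and it is nondecreasing in $a$. So $H$ is convex and positively homogeneous on all of $R^r$. It is thus the support function of a compact convex set $U\subset R^r$.

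Let $G$ be a $d\times n$ matrix with independent standard Gaussian entries. By Example 2.2,

$$y\mapsto\mathbb EH\big(\langle\theta,y\rangle,\ G(y-\langle\theta,y\rangle\theta)\big) \tag{4.6}$$

is the support function of a set $K_\theta\in\mathcal Z(n,r)$.

Let $\|y\|=1$, $a=\langle\theta,y\rangle\ne0$ and $s=a^{-2}-1$. Since $\mathbb E\psi(\sqrt s\,\xi)=\sqrt{1+s}=1/|a|$, the value of (4.6) is $1+F(a)$, where

$$F(a)=|a|\,\mathbb E(P-P_0)(\sqrt s\,\xi),\qquad F(0)=0. \tag{4.7}$$

Thus $F(1)=2\gamma-P_0(0)\ge\gamma$. From $P\ge0$ and (4.5) we get $F(a)\ge-(1-\sqrt{1-a^2})/8\ge-a^2/8$. This proves (i).

(4) *Flatness near the equator.* The expectation in (4.7) equals

$$I(s)=(2\pi)^{-d}\int_{\|\omega\|\ge\Omega}(\hat P-\hat P_0)(\omega)\,e^{-s\|\omega\|^2/2}\,d\omega,$$

which is analytic for $s_1=\operatorname{Re}s>0$. Splitting the exponential into two equal factors, we find

$$|I(s)|\le(2\pi)^{-d}\|P\|_1\Big(\frac{4\pi}{s_1}\Big)^{d/2}e^{-s_1\Omega^2/4}\le2\gamma\Big(\frac{2e\ell^2}{ds_1}\Big)^{d/2}e^{-s_1\Omega^2/4}.$$

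If $0<a\le a_*$ and $|z-a|\le a/10$, then $\operatorname{Re}(z^{-2}-1)\ge1/(2a^2)\ge2e\ell^2/d$. On this disc, therefore, $|zI(z^{-2}-1)|\le3\gamma a\,e^{-\Omega^2/(8a^2)}$.

For a suitable $c$ in (4.1) we have $\Omega^2/8\ge\Lambda$. Cauchy's estimates now give the bounds in (ii). These tend to zero as $a\to0$, so $F$ is also $C^3$ at the origin. $\square$

## 5. Optimality of the global search strategy

The sets $K_\theta$ suffice against inexact answers. An exact answer, however, can reveal $\theta$, no matter how small $F$ is. To prevent this we add a small random zonoid that conceals every sufficiently small smooth perturbation.

In the next three lemmas $n\ge3$, $N\ge1$, $Q=Nn$ and $L=8N^2n^3$. The *frame* of an orthonormal basis $(e_i)$ consists of the vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$.

LEMMA 5.1. *For $2\le k\le n$ there is a family of at most $Q^C$ frames in $R^k$ with the following property. For any $N^2$ vectors $w_i$, some frame of the family satisfies $|\langle e,w_i\rangle|\ge\|w_i\|/L$ for all its vectors $e$ and all $i$.*

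*Proof.* For a fixed unit vector $w$ and a uniform unit vector $e$ one has $\mathbb P(|\langle e,w\rangle|\le t)\le t\sqrt k$. So a random frame contains a vector with $|\langle e,w\rangle|\le2/L$ with probability at most $1/(4N^2)$.

Among $M$ independent frames, the fraction of such frames reaches $1/(2N^2)$ with probability at most $e^{-M/(8N^4)}$. For some $M\le Q^C$ we can therefore keep this fraction below $1/(2N^2)$ at all points of a $(1/L)$-net of the sphere with at most $(3L)^n$ points. Then each vector $w$ excludes less than a fraction $1/(2N^2)$ of the frames. $\square$

By a *perturbation* we mean an even function $\Delta$ on $R^n$, positively homogeneous of degree one and $C^3$ away from 0. Let $\|\Delta\|_3$ be the largest operator norm of its derivatives of orders $0,\dots,3$ on the unit sphere.

LEMMA 5.2. *There are $M\le Q^C$ orthonormal pairs $(e_l^0,e_l)$, depending only on $n$ and $N$, with the following property. Put $p_l(s)=e_l-se_l^0$ and, for functions $\mu=(\mu_l)$ on $[-2L,2L]$,*

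$$X_\mu(y)=\sum_{l=1}^M\int_{-2L}^{2L}\operatorname{sign}\langle p_l(s),y\rangle\,p_l(s)\,\mu_l(s)\,ds. \tag{5.1}$$

*For every perturbation $\Delta$ and all unit vectors $y_1,\dots,y_N$ there are smooth $\mu_l$, with $\mu_l(-2L)=0$ and $|\mu_l'|\le Q^C\|\Delta\|_3$, such that $X_\mu(y_i)=\nabla\Delta(y_i)$ for all $i$.*

*Proof.* Let $e^0$ run through the vectors of the frames given by Lemma 5.1 in $R^n$. For each $e^0$, let $e$ run through those given in its orthogonal complement. These are our pairs. We may assume $\|\Delta\|_3=1$.

Choose $e^0$ with $|\langle e^0,y_i\rangle|\ge1/L$ for all $i$. Put $x_i=y_i/\langle e^0,y_i\rangle-e^0$, so that $x_i\perp e^0$ and $\|x_i\|\le L$. Discard repetitions. Choose a frame orthogonal to $e^0$ with $|\langle e,x_i-x_k\rangle|\ge\|x_i-x_k\|/L$ for all its vectors $e$ and all $i,k$.

Every symmetric tensor $T$ of order $j\le2$ on $(e^0)^\perp$ can be written as $\sum_e\lambda_e(T)e^{\otimes j}$, with $\lambda_e$ linear and $|\lambda_e(T)|\le2n\|T\|$. This is clear for $j\le1$. For $j=2$, give $(e_i+e_k)/\sqrt2$ the coefficient $2T_{ik}$, and give $e_i$ the coefficient $T_{ii}-\sum_{k\ne i}T_{ik}$.

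Start with $\Delta_2(x)=\Delta(e^0+x)$. Its $C^3$ norm on the ball $\|x\|\le L$ of $(e^0)^\perp$ is at most $2L$. We remove its derivatives at the points $x_i$ in the order $j=2,1,0$.

Suppose that $\Delta_j$ has $C^3$ norm at most $A$ on this ball, and that its derivatives of orders $j+1,\dots,2$ vanish at every $x_i$. Fix $e$, and put $t_i=\langle e,x_i\rangle$ and $z_i=\lambda_e(D^j\Delta_j(x_i))$. By Taylor's formula,

$$|z_i|\le2nA,\qquad|z_i-z_k|\le2nAL^3|t_i-t_k|^{3-j}. \tag{5.2}$$

Join the values $z_i$ at consecutive nodes $t_i$ by rescaled copies of a fixed smooth step function that is constant near its endpoints. Extend the result by constants. This function is constant near each node, and by (5.2) its derivatives of orders $0,\dots,3-j$ are bounded by $AQ^C$. Let $\phi_{e,j}$ be its $j$-fold primitive from 0, and put

$$\Delta_{j-1}(x)=\Delta_j(x)-\sum_e\phi_{e,j}(\langle e,x\rangle).$$

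Then $\Delta_{j-1}$ has $C^3$ norm at most $AQ^C$, and its derivatives of orders $j,\dots,2$ vanish at every $x_i$.

After three steps, put $\phi_e=\sum_j\phi_{e,j}$. The function $\sum_e\phi_e(\langle e,x\rangle)$ has the same value and gradient as $\Delta(e^0+x)$ at every $x_i$. Multiply each $\phi_e$ by a smooth cutoff equal to 1 on $[-3L/2,3L/2]$ and supported in $(-2L,2L)$.

Now $\phi_e(t)=\int|t-s|\mu_e(s)\,ds$, where $\mu_e=\phi_e''/2$ and $|\mu_e'|\le Q^C$. Set $\mu_l=0$ for all other pairs. By evenness and homogeneity, $\sum_l\int|\langle p_l(s),y\rangle|\mu_l(s)\,ds$ has the same gradient as $\Delta$ at every $y_i$. This gradient is $X_\mu(y_i)$. $\square$

LEMMA 5.3. *For $0<\beta\le1$ there is a random map $X$ from the unit sphere to $R^n$ such that:*

(i) *with probability at least $0.9$ there is a set $Z\in\mathcal Z(n,1)$, with $0\in Z\subset\beta B$, over which $X(y)$ maximizes $\langle y,\cdot\rangle$ for every $y$;*

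(ii) *if $\Delta$ is a perturbation with $\|\Delta\|_3\le\beta Q^{-C}$, then for every method asking $N$ adaptive unit queries, the laws of its runs under the answers $y+X(y)$ and $y+X(y)+\nabla\Delta(y)$ differ by at most $0.1$ in total variation.*

*Proof.* Let $W_l$ be independent Brownian motions on $[-2L,2L]$ with $W_l(-2L)=0$. Put $A=\sqrt{40LM}$ and $\beta_1=\beta/(24AML^2)$. Take $X=X_\mu$ with $\mu_l=\beta_1(A+W_l)$.

By Doob's inequality, all $|W_l|$ stay below $A$ with probability at least $0.9$. In this case $0\le\mu_l\le2A\beta_1$. Since $\|p_l(s)\|\le3L$, statement (i) holds for $Z=\sum_l\int[-p_l(s),p_l(s)]\mu_l(s)\,ds$.

For (ii), fix the random choices of the method. Let $\mathcal H$ be the Cameron–Martin space of $W=(W_l)$, with squared norm $\sum_l\int(\mu_l')^2$. After subtraction of a known constant, the $k$th coordinate of $y+X(y)$ is a centred Gaussian linear functional of $W$. Let $\phi_{y,k}\in\mathcal H$ represent it. Covariances of these functionals are the inner products of their representatives.

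Apply Lemma 5.2 and divide the resulting functions by $\beta_1$. For *every* sequence $y_1,\dots,y_N$ we obtain $\psi\in\mathcal H$ with

$$\partial_k\Delta(y_i)=\langle\phi_{y_i,k},\psi\rangle_{\mathcal H}\quad\forall i,k,\qquad\|\psi\|_{\mathcal H}\le Q^C\|\Delta\|_3/\beta\le0.2, \tag{5.3}$$

provided the constant in (ii) is large enough.

Reveal the coordinates of the answers one at a time, and orthonormalize their representatives in that order. If a representative is a linear combination of earlier ones, then by (5.3) the centred observation is that same combination of earlier observations under both laws.

Otherwise let $\phi^\perp$ be the new orthonormal vector. Given the past, the corresponding combination of centred observations is standard normal under the first law. Under the second law it is normal with variance 1 and a mean determined by the past. By (5.3), this mean equals $\langle\phi^\perp,\psi\rangle_{\mathcal H}$ for the element $\psi$ of the completed run.

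By Bessel's inequality, the squares of these means sum to at most $0.04$ along every run. The chain rule bounds the Kullback–Leibler divergence by $0.02$, and Pinsker's inequality gives (ii). $\square$

*Proof of Theorem 2.4(ii).* Consider a successful method with $N$ queries, which we normalize to unit length. Apply Theorem 4.1 with $\gamma=2\varepsilon/(1-\varepsilon)$. The radius $R=R(K_\theta)\ge1+\gamma$ does not depend on $\theta$, and

$$(1-\varepsilon)R\ge1+\varepsilon,\qquad\Lambda\ge c(1-\varepsilon)^6r/\varepsilon. \tag{5.4}$$

Put $a_0^2=8\ln(12N)/n$. If $a_0>a_*$, then $\ln2N\ge c(1-\varepsilon)^2n$ and we are done. So assume $a_0\le a_*$.

Call $\{\|y\|=1,\ |\langle\theta,y\rangle|<a_0/2\}$ the *belt*. For uniform $\theta$, a fixed unit vector lies outside the belt with probability at most $2e^{-na_0^2/8}=1/(6N)$ [2]. Consequently:

($*$) If the answers do not depend on $\theta$, then with probability at least $2/3$ all queries and the direction of the output lie in the belt.

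Below we describe sets and answers before scaling them into $B$. A zero output always fails, so we ignore that case.

(a) *Exact answers.* Let $\beta=\varepsilon/4$, and take $X$ and $Z$ from Lemma 5.3, independently of $\theta$. The instance is $(K_\theta+Z)/(R+\beta)$. A query $y$ is answered by a maximizer over $K_\theta$ plus $X(y)$. By (5.4), a successful output has unscaled norm at least

$$R-\varepsilon(R+\beta)\ge1+3\varepsilon/4. \tag{5.5}$$

With $a=\langle\theta,y\rangle/\|y\|$ and $\chi$ as in Section 4, define the perturbation

$$\Delta_\theta(y)=\|y\|F(a)\chi(2|a|/a_0).$$

Suppose that $\Lambda/a_0^2\ge C_1\ln(Q/(1-\varepsilon))$ for a large absolute constant $C_1$. Then $a^{-2}e^{-\Lambda/a^2}$ increases on $(0,a_0]$, and $a_0^{-2}\le n$. Theorem 4.1(ii) gives

$$\|\Delta_\theta\|_3\le C\gamma n^3e^{-\Lambda/a_0^2}\le\beta Q^{-C},$$

so Lemma 5.3(ii) applies.

In the belt the true answer is $y+X(y)+\nabla\Delta_\theta(y)$. Thus the true run coincides with the run under these answers until a query leaves the belt. Compare the latter with the run under the answers $y+X(y)$, which do not depend on $\theta$. By Lemma 5.3(ii) and ($*$), the true output has its direction outside the belt with probability at most $1/3+0.1$.

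A point $x\in K_\theta+Z$ whose direction is in the belt satisfies $\|x\|\le h_{K_\theta+Z}(x/\|x\|)\le1+2\beta$, so it fails (5.5). Allowing also for the exceptional event in Lemma 5.3(i), the probability of success is at most $1/3+0.2<2/3$. This is a contradiction.

Hence $\Lambda/a_0^2<C_1\ln(Q/(1-\varepsilon))$, and (5.4) gives

$$\ln(2N)\,\ln(Nn)\ge c(1-\varepsilon)^7rn/\varepsilon.$$

Treat the cases $N\ge n$ and $N<n$ separately, using $\ln n\le\sqrt{rn/\varepsilon}$. In both,

$$\ln2N\ge c(1-\varepsilon)^7\sqrt{rn/\varepsilon}. \tag{5.6}$$

Exact answers are admissible for every $\delta$, so (5.6) holds for every $\delta$.

(b) *Inexact answers.* Let $\delta>0$ and $s=\varepsilon\delta/2$. Suppose that $|F|\le s$ on $[-a_0,a_0]$. Take the instance $K_\theta/R$. Answer a query $y$ in the belt by $u=(1-s)y$, and answer other queries exactly.

We check that $u\in K_\theta$. Let $y'$ be a unit vector and $a=\langle\theta,y'\rangle$. If $|a|\le a_0$, then $\langle u,y'\rangle\le1-s\le1+F(a)$. If $|a|>a_0$, then $\|y-y'\|\ge|a|/2$, so $\langle u,y'\rangle\le1-a^2/8\le1+F(a)$. Moreover, $\langle y,u\rangle\ge h_{K_\theta}(y)-2s$. Thus the answers are admissible.

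Points of $K_\theta$ with direction in the belt have norm at most $1+s<(1-\varepsilon)R$. Comparing with the run in which every answer is $(1-s)y$, we see from ($*$) that the method fails with probability at least $2/3$.

So $|F|>s$ somewhere on $[-a_0,a_0]$. By Theorem 4.1(ii), $C\gamma e^{-\Lambda/a_0^2}>s$, whence $\Lambda/a_0^2\le Cb/(1-\varepsilon)$. This gives

$$\ln2N\ge c(1-\varepsilon)^7\,rn/(\varepsilon b). \tag{5.7}$$

Together, (5.6) and (5.7) complete the proof. $\square$

*Remark 5.4.* The sets in part (a) have radius at least the known number $\rho_1=R/(R+\beta)\ge4/5$. The proof shows that merely finding a point of norm at least $\rho_1-\varepsilon$ is hard. This has two consequences for $r\ge3$.

First, take the sphere of radius $\rho_1-\varepsilon$ as level surface. Then $\varphi\ge\varepsilon$, and the lower bound for exact answers applies even to the weak requirement $\eta>0$.

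Second, take $f=0$ and $g(x)=(\|x\|^2-\rho_1^2)/2$. Then $g(z)\ge-\varepsilon/3$ implies $\|z\|\ge\rho_1-\varepsilon$. Thus, for every fixed tolerance below $1/3$, the order $\sqrt{rn}$ of the exponent is optimal in both parts of Corollary 3.4.

## 6. One and two inputs

The restriction $r\ge3$ in Theorem 2.4(ii) cannot be dropped. Put $\alpha_1=\sqrt{2/\pi}$ and $\alpha_2=\alpha_1/3$. For explicitly given zonotopes the factor $\alpha_1$ is due to Nesterov [12]. The following proof solves a form of his relaxation through (HL) alone.

THEOREM 6.1. *Let $r\in\{1,2\}$, $K\in\mathcal Z(n,r)$, $K\subset B$, $0<\varepsilon<1$ and $\delta\le(2n/\varepsilon)^{-C}$. With at most $(2n/\varepsilon)^C$ linearized problems one finds, with probability at least $2/3$, a point $u\in K$ with $\|u\|\ge\alpha_rR(K)-\varepsilon$.*

*Proof.* Let $u^0$ be any answer. Put

$$\bar h(y)=\max\{h_K(y),h_K(-y)\}\ \ (r=1),\qquad\bar h(y)=\tfrac13\big(|\langle u^0,y\rangle|+h_K(y)+h_K(-y)\big)\ \ (r=2).$$

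Zonoids are centrally symmetric, and centrally symmetric planar convex sets are zonoids. Hence in both cases $\bar h(y)=\int|\langle e,y\rangle|\,d\mu(e)$ for a finite positive measure $\mu$ on the sphere [13, Section 3.5]. Also $\alpha_1\bar h\ge\alpha_rh_K$.

Two linearized problems give an estimate $\hat h(y)$ within $\delta\|y\|$ of $\bar h(y)$. It satisfies $|\hat h(y)|\le Y\|y\|$, where $Y\le1$ is the largest norm of an answer in the run.

The function

$$\Psi(\Sigma)=\mathbb E\bar h(\Sigma^{1/2}\xi)=\alpha_1\int\langle\Sigma e,e\rangle^{1/2}d\mu(e)$$

is concave on $\mathcal D=\{\Sigma\succeq\varepsilon I/(8n),\ \operatorname{tr}\Sigma=1\}$. Let $\Sigma^*$ maximize it. Testing $(1-\varepsilon/8)yy^T+\varepsilon I/(8n)$, where the unit vector $y$ maximizes $h_K$, shows that $\Psi(\Sigma^*)\ge\alpha_rR(K)-\varepsilon/8$.

Starting from $\Sigma_1=I/n$, draw $y_t=\Sigma_t^{1/2}\xi_t$ and put

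$$G_t=\tfrac12\hat h(y_t)\,\Sigma_t^{-1/2}(\xi_t\xi_t^T-I)\Sigma_t^{-1/2}.$$

Differentiation of the Gaussian density shows that $G_t$ would be an unbiased estimate of $\nabla\Psi(\Sigma_t)$ if $\hat h=\bar h$. With $\Gamma=Cn^{5/2}/\varepsilon$, its conditional bias is at most $\delta\Gamma$ and its second moment is at most $\Gamma^2$, in the Frobenius norm.

Let $\Sigma_{t+1}$ be the projection of $\Sigma_t+sG_t$ onto $\mathcal D$, where $s=1/(\Gamma\sqrt T)$. Then

$$\|\Sigma_{t+1}-\Sigma^*\|^2\le\|\Sigma_t-\Sigma^*\|^2-2s\langle G_t,\Sigma^*-\Sigma_t\rangle+s^2\|G_t\|^2.$$

Sum over $t\le T$, take expectations and use concavity:

$$\frac1T\sum_t\mathbb E\Psi(\Sigma_t)\ge\Psi(\Sigma^*)-2\Gamma/\sqrt T-2\delta\Gamma.$$

On the other hand, $\mathbb E\|y_t\|^2=1$, so $\mathbb E\Psi(\Sigma_t)=\mathbb E\bar h(y_t)\le(\mathbb EY^2)^{1/2}+\delta$. For suitable $T$ and $1/\delta$ polynomial in $n/\varepsilon$, it follows that $(\mathbb EY^2)^{1/2}\ge\alpha_rR(K)-\varepsilon/2$.

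As $0\le Y\le1$, the event $Y\ge\alpha_rR(K)-\varepsilon$ has probability at least $\varepsilon^2/4$. Repeat the run $\lceil8/\varepsilon^2\rceil$ times and return the answer of largest norm. $\square$

Since $\alpha_2>0.26$, the number $N(n,r,3/4,0)$ is polynomial in $n$ for $r\le2$. By Theorem 2.4 it is $\exp\Theta(\sqrt n)$ for $r=3$.

## 7. Conclusion

For sets of the class $\mathcal Z(n,r)$ in the unit ball, known only through linearized problems, and for randomized methods whose other computations are not counted:

- (i) $\exp O(\sqrt{rn}/\varepsilon)$ sufficiently accurate linearized problems recover the set within $\varepsilon$; under the assumptions of Corollary 3.4 they also give $\eta\ge\varphi-\varepsilon$ and an approximate global solution of (P);
- (ii) for $r\ge3$ and $r/n\le\varepsilon\le1/2$, the number of exactly solved linearized problems needed for (Q) is $\exp\Theta(\sqrt{rn/\varepsilon})$;
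- (iii) in the same range, an accuracy $\delta$ with $\ln(2/\delta)\ge40r/\varepsilon$ adds a term of order $rn/(\varepsilon\ln(2/\delta))$ to the exponent;
- (iv) for $r\le2$, a constant factor, up to an additive tolerance, needs only polynomially many linearized problems.

For $r\le2$ and small fixed $\varepsilon$, we do not know whether the upper bound $\exp O(\sqrt n)$ is optimal.
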